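# Gaussian Reduction of Tensor Stochastic Regression for High-dimensional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Much more is known about a tensor observed in independent Gaussian noise than about the coefficient tensor of a time series regression, where the design is stochastic and the innovation law is unknown. We convert the second problem into the first. For a response with $p$ entries and a predictor with $q$ entries, we construct a polynomial-time estimator that is distributed as the true coefficient tensor plus i.i.d. Gaussian noise of known variance $O(\log^2T/T)$. The error in total variation is at most $T^{-a}$, for any prescribed $a$. Although the tensor has $pq$ entries, the series length $T$ need only be of order $p+q$, up to logarithms. The innovations may be non-Gaussian, conditionally heteroskedastic, and linked by an unknown recursive system. For tensor autoregression, we prove that this length is optimal, and that the optimal length jumps from $p$ to essentially $p^2$ when independent shocks are mixed by an arbitrary unknown matrix. We also give a converse reduction. As an application, we obtain a polynomial-time CP low-rank estimator and a matching hardness result based on tensor PCA.

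*Keywords*: CP decomposition; Comparison of experiments; Computational lower bound; High-dimensional time series; Tensor autoregression

*MSC2020 subject classifications*: Primary 62M10; secondary 62B15, 62H12

## 1 Introduction

Regression models for tensor-valued time series reduce dimension by imposing a low-rank structure on the coefficient tensor. Wang et al. (2024) use the Tucker decomposition. Li and Zheng (2025) use the CANDECOMP/PARAFAC (CP) decomposition, whose components describe interactions between modes. They bound the error of the global least squares minimizer, but leave open the guarantees for a computable estimator. The obstacle they identify is that the design is stochastic, whereas the available algorithmic theory (Sun and Li, 2017) treats it as fixed.

The situation is very different in the denoising model, where a tensor is observed with i.i.d. Gaussian noise. There one has provable algorithms and well-studied computational thresholds (Montanari and Richard, 2014; Zhang and Xia, 2018; Han and Zhang, 2023). In this paper we ask whether a time series can be transformed into an observation from the denoising model. All results for that model would then apply at once.

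The central limit theorem is a costly route to this goal. Even for $T$ independent Gaussian vectors in $\mathbb R^p$, the sample covariance matrix is close to Gaussian in total variation only when $T\gg p^3$ (Jiang and Li, 2015; Bubeck et al., 2016); see De and Kunisky (2026) for tensor analogues. For stochastic designs, Lai and Wei (1982), Deshpande et al. (2018, 2023) and Khamaru et al. (2021) prove asymptotic normality of low-dimensional functionals of least squares or debiased estimators. Such results do not determine the behavior of an algorithm that reads the whole tensor.

Our work is closest to the literature on reductions between experiments. Grama and Neumann (2006) and Golubev et al. (2010) prove asymptotic equivalence for univariate time series. Lou et al. (2024) use signed kernels to convert certain known noise laws into others. Bresler and Harbuzova (2025) convert independent Gaussian samples with a sparse rank-one covariance spike into a spiked Wigner matrix. They need $T\gg p^2$, or $T\gg p$ in part of the parameter range. Here the data are serially dependent, the innovation law is unknown, and the coefficient tensor needs no structure. We make three contributions.

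- For recursive innovations, we reduce tensor stochastic regression to Gaussian denoising, with a series length nearly linear in $p+q$. The main device is a stochastic gradient recursion that preserves a Gaussian law whatever the design and the noise distribution.
- For tensor autoregression (TAR), we determine the length that such a reduction requires. It is about $p$ for recursive shocks and about $p^2$ for arbitrarily mixed shocks. We also reduce denoising to Gaussian TAR.
- For CP low-rank TAR, we locate the signal strength needed for polynomial-time estimation, assuming that tensor PCA is hard. Earlier evidence of a computational gap in tensor regression (Luo and Zhang, 2024) concerns low-degree polynomials and independent Gaussian designs.

Section 2 describes the models, Section 3 states the results, and Section 4 discusses their limits. The supplement contains all proofs.

## 2 Tensor stochastic regression

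### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $d_{\mathrm{TV}}$ for the total variation distance between laws. The symbols $\zeta$, $Z$ and $\mathcal Z$ denote a vector, a matrix and a tensor with i.i.d. $N(0,1)$ entries. A *Gaussian observation of $M$ with precision $\nu$* is $M+\nu^{-1/2}Z$. A variable $e$ is *$\kappa$-sub-Gaussian* if $\mathbb E\exp(se)\le \exp(\kappa s^2/2)$ for all real $s$; this implies $\mathbb Ee=0$.

Throughout, $T\ge3$, $\kappa\geq 3$ is a known bound, and $a>0$ is a prescribed exponent. Positive constants $c,C$ depend only on $\kappa$, $a$ and the lag order, unless stated otherwise. Estimators may be randomized. Running times refer to real arithmetic, with matrix factorizations and univariate sampling as standard operations.

### 2.2 Model formulation

Following Li and Zheng (2025), let $\mathcal Y_t\in\mathbb R^{p_1\times\cdots\times p_m}$ and $\mathcal X_t\in\mathbb R^{p_{m+1}\times\cdots\times p_N}$ satisfy $\mathcal Y_t=\langle\mathcal B,\mathcal X_t\rangle+\mathcal E_t$. Put $p=\prod_{d\le m}p_d$ and $q=\prod_{d>m}p_d$. After vectorization,

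$$y_t=Bx_t+\varepsilon_t,\qquad 1\le t\le T, \tag{2.1}$$

where $B\in\mathbb R^{p\times q}$ is the matricization of $\mathcal B$. Let $z_t=(x_t^\top,y_t^\top)^\top$, and let $\mathcal F_t$ be generated by $z_1,\dots,z_{t-1}$ and $x_t$. The CP structure

$$\mathcal B=\sum_{r=1}^R\omega_r\,\beta_{r,1}\circ\cdots\circ\beta_{r,N},\qquad\|\beta_{r,d}\|=1, \tag{2.2}$$

is assumed only in Section 3.4.

### 2.3 Tensor autoregression

The TAR($L$) model has $x_t=(y_{t-1}^\top,\dots,y_{t-L}^\top)^\top$, $B=(B_1,\dots,B_L)$ and $q=Lp$. We always take its stationary solution, and we treat $L$ as fixed.

## 3 High-dimensional estimation

### 3.1 Backward recursion

We begin with a scalar response,

$$v_j=w_j^\top\theta+e_j,\qquad 1\le j\le J.$$

For some filtration $(\mathcal G_j)$, the regressor $w_j$ is $\mathcal G_j$-measurable. The error $e_j$ is $\mathcal G_{j+1}$-measurable and is $\kappa$-sub-Gaussian given $\mathcal G_j$. Nothing else is assumed about the design.

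For $|r|\le1/2$, let $Q(r,\cdot)$ be the quantile function of the tilted Laplace density

$$k_r(x)=\tfrac12e^{-|x|}\{1+r\,\mathrm{sign}(x)\}.$$

Explicitly,

$$Q(r,u)=\log\frac{2u}{1-r}\ \text{ if } u\le\frac{1-r}2,\qquad Q(r,u)=\log\frac{1+r}{2(1-u)}\ \text{ otherwise}.$$

Extend $Q(\cdot,u)$ continuously to $\mathbb R$, with slope one outside $[-1/2,1/2]$. Fix $\tau>0$ and $K\ge8$, and draw independent uniform variables $U_j$. Starting from $\hat\theta_{J+1}=0$, compute

$$\hat\theta_j=\hat\theta_{j+1}+\frac{\tau^2}{M_j}\,Q\!\left(\frac{v_j-w_j^\top\hat\theta_{j+1}}{M_j},U_j\right)w_j,\qquad M_j^2=K(\kappa+\tau^2\|w_j\|^2), \tag{3.1}$$

for $j=J,J-1,\dots,1$.

**Theorem 1 (Backward recursion).** *There are a random vector $\theta^*$, a standard Gaussian vector $\zeta$, and random numbers $\alpha_j\in[2/3,2]$ such that*

$$d_{\mathrm{TV}}\{\theta^*,N(\theta,\tau^2I)\}\le Je^{-K/16}\qquad\text{and}\qquad\hat\theta_1=\theta^*-\Pi(\theta+\tau\zeta),$$

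*where $\Pi=\prod_{j=1}^J(I-\alpha_j\tau^2M_j^{-2}w_jw_j^\top)$.*

The matrix $\Pi$ is a product of contractions, and it is very small when the design explores all directions. The Gaussian law comes from a cancellation. At frequency $u$ along the update direction, the tilt multiplies the Gaussian characteristic function by $1+u^2$, and the Laplace step divides it by $1+u^2$. The error enters the tilt linearly, so only its mean matters. Because the recursion runs backward, the Gaussian state is independent of the data not yet processed, up to the stated error. No mixing condition is needed.

**Remark 1 (Related algorithms).** Jain et al. (2021) reverse time to remove the bias of stochastic gradient descent in autoregressions. The Barker proposal also lets the gradient determine only the sign of a step (Livingstone and Zanella, 2022), although gradient noise biases its stationary law (Mauri and Zanella, 2024). Exact invariance under unbiased gradient noise is a feature of the continuous-time zig-zag process (Bierkens et al., 2019), which suggested (3.1).

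### 3.2 Gaussianized estimator

**Assumption 1 (Recursive innovations).** There is an unknown lower triangular matrix $A$ with unit diagonal and $\|A\|,\|A^{-1}\|\le\kappa$, such that each coordinate $e_{it}$ of $e_t=A\varepsilon_t$ is $\kappa$-sub-Gaussian given $\mathcal F_t$ and $e_{1t},\dots,e_{i-1,t}$.

**Assumption 2 (Response and predictor processes).** We have $\|B\|\le\kappa$. For every time interval $\mathcal I$ of length $b\ge\kappa(p+q)$, all eigenvalues of $b^{-1}\sum_{t\in\mathcal I}z_tz_t^\top$ lie in $[1/\kappa,\kappa]$ with probability at least $1-\kappa e^{-b/\kappa}$.

Assumption 1 is the recursive ordering familiar from structural vector autoregressions. It holds for Gaussian innovations with any well-conditioned covariance. It also holds for the innovations $\Sigma_\varepsilon^{1/2}\xi_t$ of Li and Zheng (2025) when $\Sigma_\varepsilon$ is well conditioned and the square root is its Cholesky factor. Discrete laws, skewness and bounded stochastic volatility are all allowed. Assumption 2 is an excitation condition that does not require stationarity. Lemma S.4 verifies it for stable TAR models.

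The estimator has two stages. First, we write (2.1) as $Ay_t=Dx_t+e_t$, where $D=AB$, and apply (3.1) to these $pT$ scalar equations. This gives a Gaussian observation of $(A,D)$. Second, Lemma S.2 converts it into a Gaussian observation of $A^{-1}D=B$. The plug-in ratio would not do, since its noise is not Gaussian and depends on the unknown parameters.

**Theorem 2 (Gaussianized estimator).** *Under Assumptions 1 and 2, if $T\ge C(p+q+\log T)\log^3T$, then there is an estimator $\widehat{\mathcal B}$, computed in polynomial time from the data and $(\kappa,a)$, such that*

$$d_{\mathrm{TV}}\big(\widehat{\mathcal B},\ \mathcal B+\sigma\mathcal Z\big)\le T^{-a},\qquad\sigma^2=\frac{C\log^2T}{T}. \tag{3.2}$$

Hence any procedure for the denoising model can be applied to $\widehat{\mathcal B}$, and every probability statement about it holds up to $T^{-a}$.

**Remark 2 (Selection and inference).** For an independent $\mathcal Z'$, the tensors $\widehat{\mathcal B}^\pm=\widehat{\mathcal B}\pm\sigma\mathcal Z'$ are independent Gaussian observations of $\mathcal B$, up to error $T^{-a}$. One may select the rank, the sparsity and a unit-norm interaction pattern $\mathcal A$ from $\widehat{\mathcal B}^+$ by any method. The interval $\langle\widehat{\mathcal B}^-,\mathcal A\rangle\pm\sqrt2\,\sigma\,\Phi^{-1}(1-\alpha/2)$ then covers $\langle\mathcal B,\mathcal A\rangle$ with probability within $T^{-a}$ of $1-\alpha$.

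### 3.3 Application to tensor autoregression

**Assumption 3 (Stability).** We have $\|B\|\le\kappa$. For all complex $|z|\le1$, the matrix $I-\sum_{j=1}^LB_jz^j$ has an inverse of norm at most $\kappa$.

**Assumption 4 (Independent shocks).** We have $\varepsilon_t=H\xi_t$, where $H$ is unknown and $\|H\|,\|H^{-1}\|\le\kappa$. The $\xi_t$ are i.i.d., and their coordinates are independent and $\kappa$-sub-Gaussian with unit variance.

These correspond to the TAR conditions of Li and Zheng (2025) with bounded spectral constants, allowing any square root $H$ of the innovation covariance.

**Theorem 3 (Gaussianized TAR estimator).** *Under Assumptions 3 and 4, a polynomial-time estimator satisfying (3.2) exists in each of the following cases:*

1. *$H$ is lower triangular and $T\ge C(p+\log T)\log^3T$;*
2. *$H$ is arbitrary and $T\ge C(p+\log T)^2\log^2T$.*

Both powers of $p$ are necessary, regardless of computing time.

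**Theorem 4 (Lower bounds).** *For each integer $k\ge1$, there are $a_k,c_k>0$ with the following property. Let $L=1$, $p\ge2$ and $\sigma>0$. Suppose that an estimator $W$ satisfies $d_{\mathrm{TV}}(W,B+\sigma Z)\le(pT)^{-a_k}$ for every $B$ obeying Assumption 3.*

1. *If this holds for $N(0,I)$ innovations, then $\sigma^2\ge c_k\,p/T^2$.*
2. *If this holds for all innovations obeying Assumption 4, then $\sigma^2\ge c_k\,p^2/T^{2+1/k}$.*

The noise level in (3.2) therefore requires $T\log^2T\gtrsim p$ in the first case and $T^{1+1/k}\log^2T\gtrsim p^2$ in the second. An unknown rotation of the shocks does not affect the usual estimation rates, yet it essentially squares the length needed for this reduction.

There is also a reduction in the opposite direction.

**Theorem 5 (Converse reduction).** *Let $T\ge p$, and let $\Sigma$ be a given covariance matrix with eigenvalues in $[1/\kappa,\kappa]$. A polynomial-time algorithm maps a Gaussian observation of $B$ with precision $CT$ to a series of length $T$. For every $B$ obeying Assumption 3, the law of this series is within $T^{-a}$, in total variation, of the TAR($L$) with coefficient $B$ and $N(0,\Sigma)$ innovations.*

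Thus, for a given $\Sigma$ and $T$ as in Theorem 3(1), a Gaussian TAR lies between two denoising experiments whose precisions differ by a factor $O(\log^2T)$. This comparison is both statistical and computational.

### 3.4 Application to CP low-rank estimation

Let $p_+=\sum_{d=1}^Np_d$ and $p_{\min}=\min_dp_d$. In this subsection, constants may also depend on $R$ and $N\ge3$.

**Corollary 1 (CP low-rank estimator).** *Suppose that the conditions of Theorem 2 or 3 hold, and that (2.2) holds with known $R$ and $\omega\le\omega_r\le\kappa\omega$. Suppose that each matrix $(\beta_{1,d},\dots,\beta_{R,d})$ has $R$th singular value at least $1/\kappa$. If*

$$T\omega^2\ge C(\sqrt{pq}+p_+)\log^2T,$$

*then a polynomial-time estimator $\widetilde{\mathcal B}$ of CP rank at most $R$ satisfies, up to the order and signs of its loadings,*

$$\|\widetilde{\mathcal B}-\mathcal B\|_{\mathrm F}+\omega\max_{r,d}\|\tilde\beta_{r,d}-\beta_{r,d}\|\le C\sqrt{p_+/T}\,\log T$$

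*with probability at least $1-Ce^{-p_{\min}}-T^{-a}$.*

Up to the logarithm, this is the rate that Li and Zheng (2025) obtain for the global minimizer. For TAR(1) with $m\ge2$ equal modes, the signal condition is $T\omega^2\gtrsim p\log^2T$. Their bound gives a small relative error as soon as $T\omega^2\gg p^{1/m}$.

This gap is explained by the *tensor PCA hypothesis*. Consider observing $\lambda\mathcal A+\mathcal Z$, where $\mathcal A$ is a unit-norm rank-one tensor with $N\geq3$ modes of size $p_0$, and $\lambda\le p_0^{N/4-\epsilon}$ for a fixed $\epsilon>0$. The hypothesis states that no polynomial-time algorithm estimates every such $\mathcal A$ within Frobenius distance $1/2$, with probability at least $1/2$, for all large $p_0$.

**Corollary 2 (Computational lower bound).** *Consider TAR(1) with $m\ge2$ equal modes, $N(0,I)$ innovations, and rank-one $\mathcal B$ of known weight $\omega\le1/2$. Fix $\epsilon>0$, and let $p\le T\le p^{O(1)}$ and $T\omega^2\le p^{1-\epsilon}$. Under the tensor PCA hypothesis, no polynomial-time estimator has Frobenius error at most $\omega/2$ with probability at least $2/3$ for all such $\mathcal B$ and all large $p$.*

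## 4 Conclusion and discussion

A tensor time series with recursive innovations can be replaced by one Gaussian observation of its coefficient tensor, once its length slightly exceeds $p+q$. The stochastic design, the innovation law and the contemporaneous dependence then play no further role.

The reduction has limits. It inflates the variance by a factor of order $\log^2T$, uses a known bound $\kappa$, and has unoptimized constants. It does not cover sparse models with $T\ll p$, where Theorem 4 rules out a comparable reduction that ignores the structure of $B$. It justifies algorithms applied to $\widehat{\mathcal B}$, and does not prove convergence of alternating minimization on the original loss. Finally, when $H$ is known to be symmetric positive definite and the shocks are non-Gaussian, our results place the required length between about $p$ and $p^2$. Its exact order remains open.

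---

# Supplement

## S1 Technical proofs

### S1.1 Notations

Let $\ell=\log T$ and $\bar p=p+q+\ell$. Outside the proof of Theorem 4, we have $\bar p\le CT$. A quantity is *negligible* if the constants can be chosen to make it smaller than any prescribed power of $1/T$. An event holds *with high probability* if its complement has negligible probability. We use three standard facts.

**(F1)** A Gaussian observation $W$ with precision $\nu=\nu_1+\nu_2$ yields independent observations with precisions $\nu_1$ and $\nu_2$, namely $W+\{\nu_2/(\nu\nu_1)\}^{1/2}Z$ and $W-\{\nu_1/(\nu\nu_2)\}^{1/2}Z$. This is Gaussian cloning (Brennan et al., 2018), and it can be iterated.

**(F2)** Consider two Gaussian laws of dimension at most $T^C$, with covariance eigenvalues at least $T^{-C}$. If their means and covariances differ negligibly, then their total variation distance is negligible, by Pinsker's inequality.

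**(F3)** A $p\times q$ standard Gaussian matrix has norm at most $C\sqrt{\bar p}$ with high probability.

### S1.2 Auxiliary lemmas

The first lemma uses triangular truncation, as in Oswald and Zhou (2015).

**Lemma S.1 (Contraction).** *Let $b\ge2$, and suppose that all eigenvalues of $\sum_{j=1}^bw_jw_j^\top$ lie in $[\gamma,1/\lceil\log_2b\rceil]$. Then the product of the matrices $I-w_jw_j^\top$, in any order, has squared norm at most $1-\gamma/4$.*

*Proof.* Fix $u_0$, and let $f_j=w_j^\top u_{j-1}$ and $u_j=u_{j-1}-f_jw_j$. Since $\|w_j\|\le1$, we have $\|u_b\|^2\le\|u_0\|^2-\|f\|^2$. Moreover, $(w_j^\top u_0)_{j\le b}=(I+G_-)f$, where $G_-$ is the strictly lower triangular part of the Gram matrix $G=(w_i^\top w_j)$.

Dyadic subdivision writes $G_-$ as a sum of $\lceil\log_2b\rceil$ matrices. Each consists of submatrices of $G$ with disjoint rows and disjoint columns, so each has norm at most $\|G\|$. Hence $\|G_-\|\le1$, and $\gamma\|u_0\|^2\le4\|f\|^2$. ∎

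The next lemma is a Gaussian counterpart of a Bernoulli factory (Keane and O'Brien, 1994).

**Lemma S.2 (Division of Gaussian observations).** *Let $A\in\mathbb R^{p\times p}$ and $D\in\mathbb R^{p\times q}$ satisfy $\|A\|,\|A^{-1}\|,\|D\|\le\kappa$. Suppose that $C\bar p\ell\le\nu\le T$. A polynomial-time algorithm maps a Gaussian observation of $(A,D)$ with precision $\nu$ to one of $A^{-1}D$ with precision $c\nu$, up to negligible total variation error.*

*Proof.* We run noisy gradient descent and inject further noise that makes the final covariance a multiple of the identity. After dividing $A$ and $D$ by $\kappa$, the matrix $S=I-A^\top A$ has eigenvalues in $[0,\rho]$, where $\rho=1-\kappa^{-4}$. Let

$$\rho_1=\frac{1+\rho}2,\qquad J=\lceil C_1\ell\rceil,\qquad s^2=\frac{C_2}{\nu},\qquad s_k=\frac{s}{\rho_1^{k}(k+1)^{2}}.$$

*Step 1: the correction.* The norm $\|f\|_*=\sum_k(k+1)^2\rho_1^k|f_k|$ on power series is submultiplicative. The known polynomial

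$$g(z)=(2-z)\sum_{k<J}(s_k/s)^2z^{2k}$$

satisfies $\|g\|_*\le6\sum_k(2k+1)^2(k+1)^{-4}<40$. Since $\sum_j|\binom{1/2}{j}|=2$, the binomial series defines $h=\sqrt{40-g}$ with $\|h\|_*\le2\sqrt{40}<13$. In particular, its coefficients satisfy $s|h_k|\le13s_k$. They can be computed recursively from $h^2=40-g$.

*Step 2: the ideal recursion.* Let $G,Z_k,Z_k'$ be independent $p\times q$ standard Gaussian matrices. Set $X_J=0$ and, for $k=J-1,\dots,0$,

$$Y_k=D-AX_{k+1}+s_kZ_k,\qquad X_k=X_{k+1}+A^\top Y_k+s_kZ_k'+sh_kG.$$

Then

$$X_k=\sum_{j=k}^{J-1}S^{j-k}\{A^\top D+s_j(A^\top Z_j+Z_j')+sh_jG\}. \tag{S1}$$

Thus $X_0$ is Gaussian with mean $(I-S^J)A^{-1}D$. Its columns are independent, with covariance

$$s^2\Big\{g(S)+\Big(\sum_{k<J}h_kS^k\Big)^2\Big\}.$$

The omitted tail of $h(S)$ has norm at most $13(\rho/\rho_1)^J$, and $g(S)+h(S)^2=40I$. By (F2), for large $C_1$ the law of $X_0$ is negligibly far from that of $A^{-1}D+\sqrt{40}\,sZ$.

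*Step 3: implementation.* For $j\ge k$ we have $s_j\le s_k\rho_1^{-(j-k)}$. By (S1) and (F3), with high probability,

$$\max(\|X_{k+1}\|,\|Y_k\|)\le b_k:=C(1+s_k\sqrt{\bar p})\quad\text{for all }k.$$

In round $k$, use two fresh observations of $(A,D)$, each with precision $\nu_k=(1+b_k^2)/s_k^2$.

Given the past, the first observation yields $\hat D-\hat AX_{k+1}$. This matrix has mean $D-AX_{k+1}$ and independent Gaussian rows with the known covariance $\nu_k^{-1}(I+X_{k+1}^\top X_{k+1})\preceq s_k^2I$. Adding independent Gaussian rows with the complementary covariance produces $Y_k$. The second observation produces $A^\top Y_k+s_kZ_k'$ in the same way.

The algorithm draws $G$ itself and aborts if a bound $b_k$ is exceeded. Until then it has the law of the ideal recursion. The total precision required is

$$2\sum_{k<J}\nu_k\le C\sum_{k}s_k^{-2}+CJ\bar p\le Cs^{-2}+CJ\bar p.$$

This is at most $\nu$ if $C_2$ and the constant in the hypothesis are large. By (F1), the required observations are available. ∎

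The third lemma turns the product used in McLeish's (1974) proof of the martingale central limit theorem into a randomization.

**Lemma S.3 (Poisson multipliers).** *Let $X_j$ be i.i.d. vectors with mean $\mu$ and $\|X_j\|^2\le\Lambda/2$. Put $V_j=\sum_{i\le j}X_iX_i^\top$. Let $\lambda$ be a positive integer, let $K\ge1$, and let $\phi_K$ be the $N(0,K)$ density. Independently, draw $J\sim\mathrm{Poisson}(\lambda)$ and i.i.d. variables $\eta_j$ with density proportional to $(1+x/K)_+\phi_K(x)$. On the event $E=\{J<2\lambda,\ \|V_{2\lambda}\|\le\Lambda/2\}$, set*

$$Y=\sum_{j\le J}\eta_jX_j+\sqrt K(\Lambda I-V_J)^{1/2}\zeta,$$

*and otherwise set $Y=0$. Then*

$$d_{\mathrm{TV}}\{Y,N(\lambda\mu,K\Lambda I)\}\le\mathbb P(E^c)+(1+2e^{-K/2})^{2\lambda}-1.$$

*Proof.* Attach the $X_j$ to the jumps of a unit-rate Poisson process $J(t)$, with $J=J(\lambda)$. Let $\varrho$ be the minimum of $\lambda$ and the first time at which $J(t)=2\lambda$ or $\|V_{J(t)}\|>\Lambda/2$. Then $V_{J(\varrho)}\preceq\Lambda I$. Define $Y'$ by the formula for $Y$, with $J(\varrho)$ in place of $J$, and add $(\lambda-\varrho)\mu$. On $E$ we have $Y'=Y$.

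Now replace the density of each $\eta_j$ by the signed density $(1+x/K)\phi_K(x)$, whose Fourier transform is $(1+iu)e^{-Ku^2/2}$. The resulting signed law of $Y'$ has Fourier transform

$$e^{i\lambda s^\top\mu-K\Lambda\|s\|^2/2}\,\mathbb E\,\mathcal M_\varrho,\qquad\mathcal M_t=e^{-its^\top\mu}\prod_{j\le J(t)}(1+is^\top X_j).$$

The process $\mathcal M$ is a mean-one martingale, and it is bounded up to time $\varrho$. Hence this signed law is exactly $N(\lambda\mu,K\Lambda I)$.

The signed density has negative mass at most $e^{-K/2}$, so it is within $2e^{-K/2}$ of the true density in $L^1$. At most $2\lambda$ multipliers are used, which gives the bound. ∎

**Lemma S.4 (Stable autoregression).** *Under Assumptions 3 and 4, we have $z_t=\sum_{k\ge0}\Phi_k\xi_{t-k}$ with $\|\Phi_k\|\le Ce^{-ck}$, and the eigenvalues of $\mathrm{var}(z_t)$ lie in $[c,C]$. Assumption 2 holds with a larger constant in place of $\kappa$. For the process started at zero and $b\ge p$, we have $\|\sum_{t\le b}x_tx_t^\top\|\le Cb$ with probability at least $1-e^{-(a+1)b}$.*

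*Proof.* The polynomial $I-\sum_jB_jz^j$ is bounded and Lipschitz on $|z|\le2$. By a Neumann series, its inverse is bounded by $2\kappa$ on $|z|\le1+c$. Cauchy's estimate gives the decay of $\Phi_k$. The spectral density of $y_t$ has eigenvalues in $[c,C]$, and hence so does the covariance of any block of consecutive observations.

For a unit vector $v$, any $b$ consecutive values of $v^\top z_t$ are the image of the shocks under a linear map of norm at most $\sum_k\|\Phi_k\|\le C$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives

$$\mathbb P\Big\{\Big|\sum_t\big[(v^\top z_t)^2-\mathbb E(v^\top z_t)^2\big]\Big|>\epsilon b\Big\}\le2e^{-c\min(\epsilon,\epsilon^2)b}.$$

This also holds for the process started at zero. Take a union bound over a $1/4$-net of size at most $9^{p+q}$. A small constant $\epsilon$ gives Assumption 2, and a large constant $\epsilon$ gives the last claim. ∎

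### S1.3 Proofs of Theorems 1–5

*Proof of Theorem 1.* Let $\pi=N(\theta,\tau^2I)$. Let $P_j$ be the Markov kernel of step $j$ in (3.1), which is $\mathcal G_{j+1}$-measurable. We first show that

$$d_{\mathrm{TV}}\{\mathbb E(\pi P_j\mid\mathcal G_j),\pi\}\le e^{-K/16}. \tag{S2}$$

Condition on $\mathcal G_j$ and drop the index $j$. Let the state be $\theta+\Delta$, where $\Delta\sim N(0,\tau^2I)$ is independent of $e$. The first argument of $Q$ is then $r=(e-w^\top\Delta)/M$.

Suppose first that the step has the signed density $k_r$ for every real $r$. Its Fourier transform is $(1+iur)/(1+u^2)$. Fix a frequency $s$, and put $u=\tau^2s^\top w/M$ and $\varphi=e^{-\tau^2\|s\|^2/2}$. Since $e$ has mean zero and $\mathbb E\{\Delta\exp(is^\top\Delta)\}=i\tau^2s\varphi$, we have $\mathbb E\{r\exp(is^\top\Delta)\}=-iu\varphi$. The updated error therefore has Fourier transform

$$\mathbb E\left\{\exp(is^\top\Delta)\frac{1+iur}{1+u^2}\right\}=\frac{\varphi+u^2\varphi}{1+u^2}=\varphi.$$

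So the signed kernel preserves $\pi$ exactly.

The law of $Q(r,U)$ equals $k_r$ when $|r|\le1/2$. Otherwise, their distance is at most $\{1+\max(1,|r|)\}/2\le2|r|$. The variable $r$ is $K^{-1}$-sub-Gaussian, so the Cauchy–Schwarz inequality gives

$$\mathbb E\{2|r|\,1(|r|>1/2)\}\le2K^{-1/2}(2e^{-K/8})^{1/2}\le e^{-K/16}.$$

This proves (S2).

Next, run (3.1) from $\theta^*_{J+1}=\theta+\tau\zeta$, with the same data and the same $U_j$. The conditional law of $\theta_j^*$ given $\mathcal G_j$ is $\mu_j=\mathbb E(\pi P_J\cdots P_j\mid\mathcal G_j)$. Because $P_j$ is $\mathcal G_{j+1}$-measurable,

$$\mu_j=\mathbb E(\mu_{j+1}P_j\mid\mathcal G_j),\qquad\mu_{J+1}=\pi.$$

Markov kernels contract total variation. By (S2) and backward induction, $d_{\mathrm{TV}}(\mu_1,\pi)\le Je^{-K/16}$ almost surely. Set $\theta^*=\theta_1^*$.

Finally, $Q(\cdot,u)$ is continuous, and its derivative equals $1/(1-r)$ or $1/(1+r)$ on $[-1/2,1/2]$, and $1$ elsewhere. Its difference quotients thus lie in $[2/3,2]$. Subtracting the two recursions gives

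$$\hat\theta_j-\theta_j^*=(I-\alpha_j\tau^2M_j^{-2}w_jw_j^\top)(\hat\theta_{j+1}-\theta^*_{j+1}),\qquad\alpha_j\in[2/3,2].$$

Iterating this identity completes the proof. ∎

*Proof of Theorem 2.* Row $i$ of $Ay_t=Dx_t+e_t$ is a regression of $y_{it}$ on the first $q+i-1$ coordinates of $z_t$, with error $e_{it}$. Stack the coefficients of all rows into $\theta$, and order the pairs $(t,i)$ lexicographically. By Assumption 1, this is the model of Section 3.1, with $J=pT$ and $\|\theta\|\le C\sqrt p$. Regressors from different rows have disjoint supports, so $\Pi$ is block diagonal.

Take $K=C_1\ell\ge\max(8,2\lceil\log_2T\rceil)$, so that $Je^{-K/16}$ is negligible. Divide time into intervals of length $b=\lceil C_2\bar p\rceil$ and a remainder. With high probability, the bounds of Assumption 2 hold on all complete intervals. They then also hold for the regressors of each row.

Let $\tau^2=C_3\ell^2/T$. The condition on $T$ ensures that $\tau^2b\le1$. On complete intervals we have $\|w_j\|^2\le\kappa b$, and hence $K\kappa\le M_j^2\le2K\kappa$. For each row and each complete interval, the corresponding block of $\sum_j\alpha_j\tau^2M_j^{-2}w_jw_j^\top$ therefore has eigenvalues in

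$$\left[\frac{\tau^2b}{3K\kappa^2},\ \frac{2\tau^2b}{K}\right].$$

Lemma S.1 applies, and the factors from the remainder have norm at most one. Hence

$$\|\Pi\|^2\le\exp\{-\tau^2T/(24K\kappa^2)\}.$$

For large $C_3$, Theorem 1 shows that $\|\hat\theta_1-\theta^*\|$ is negligible with high probability.

Add independent $N(0,\tau^2I)$ noise to $\hat\theta_1$. Apply (F2) conditionally on $(\hat\theta_1,\theta^*)$, and then use Theorem 1. The result is negligibly far from $N(\theta,2\tau^2I)$ in total variation. Adding fresh noise to the known entries of $A$ gives a Gaussian observation of $(A,D)$ with precision $\nu=T/(2C_3\ell^2)$. Since $T\ge C\bar p\ell^3$, Lemma S.2 applies with $\kappa^2$ in place of $\kappa$, and gives (3.2). ∎

*Proof of Theorem 3.* In case 1, Assumption 1 holds with $A=\mathrm{diag}(H)H^{-1}$ and a larger $\kappa$. The result follows from Lemma S.4 and Theorem 2.

In case 2, let $\Gamma=\mathrm{var}(x_t)$, $b=\lceil C_1\ell\rceil$ and $\lambda=\lfloor T/(3b)\rfloor$. The condition on $T$ gives $\lambda\ge C\bar p^2\ell$. For $j\le3\lambda$, put

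$$X_j=\mathrm{vec}(x_{jb}z_{jb}^\top),\qquad\mu=\mathbb EX_j=\mathrm{vec}(\Gamma,\Gamma B^\top).$$

Define $X_j'$ in the same way from $z_j'=\sum_{k<b}\Phi_k\xi_{jb-k}$, but set $X_j'=0$ if $\|z_j'\|^2>C_2\bar p$. The $X_j'$ are i.i.d. and bounded by $C_2\bar p$.

By Lemma S.4, the linear forms of $z_j'$ are $C$-sub-Gaussian, and those of $z_{jb}-z_j'$ are $Ce^{-cb}$-sub-Gaussian, for unit coefficient vectors. Hence $\|\mathbb EX_j'-\mu\|$ is negligible, and so is $\max_j\|X_j-X_j'\|$ with high probability. Before truncation, a unit linear form in $X_j'$ is a quadratic form in independent shocks, whose matrix has Frobenius norm at most $C$. Its variance is therefore at most $C$. Truncation changes this negligibly, so $\|\mathrm{var}(X_j')\|\le C$.

Let $\hat\mu'$ be the average of $X_1',\dots,X_\lambda'$. The bounded differences inequality gives $\|\hat\mu'-\mathbb EX_1'\|^2\le C\bar p^2\ell/\lambda\le1$ with high probability. Condition on such a $\hat\mu'$. The remaining $2\lambda$ vectors $X_j'-\hat\mu'$ are i.i.d., bounded by $C\bar p$, and have a second moment matrix of norm at most $C$.

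Take $\Lambda=C_3\lambda$ with $C_3$ large. For these vectors, the matrix Chernoff inequality (Tropp, 2012) gives

$$\mathbb P(\|V_{2\lambda}\|>\Lambda/4)\le\bar p^2\exp(-c\lambda/\bar p^2),$$

which is negligible. So is the Poisson tail $\mathbb P(J\ge2\lambda)$. Apply Lemma S.3 with $K=C_4\ell$. Then $\hat\mu'+Y/\lambda$ is, up to negligible error, a Gaussian observation of $\mu$ with precision $\lambda^2/(K\Lambda)\asymp T/\ell^2$.

The actual algorithm uses $X_j$ in place of $X_j'$. Given the shocks, $J$ and the multipliers, both outputs are Gaussian on an event of high probability, with negligibly different means and covariances. By (F2), the substitution has a negligible effect. Finally, apply Lemma S.2 to $(\Gamma,\Gamma B^\top)$ and transpose. ∎

*Proof of Theorem 4.* As in fingerprinting arguments (Bun et al., 2014), we bound a correlation between the estimator and the data from both sides. Put $\delta=(pT)^{-a_k}$ with $a_k=2k(4k+1)$. We may assume that $\sigma\le p$.

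The data are $y_0,\dots,y_T$. Split $y_t=(u_t^\top,v_t^\top)^\top$ into parts of dimensions $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$. Let $\Psi$ be the matrix of signs of the corresponding upper right block of $W$. Write $\mathbb E_0$ for expectation when $B=0$ and the innovations are $N(0,I)$. Define

$$\Omega=\mathbb E_0\sum_{t=1}^Tu_t^\top\Psi v_{t-1}.$$

*Step 1: a lower bound on $\Omega$.* Let $B$ have a single nonzero entry $\vartheta\in[0,1]$, at position $(i,j)$ of that block. Then $B^2=0$, and Assumption 3 holds. Put $F(\vartheta)=\mathbb E_\vartheta\Psi_{ij}$. After adjoining the unobserved $v_{-1}$, the likelihood ratio is

$$\exp\Big(\vartheta\sum_{t=0}^Tu_{t,i}v_{t-1,j}-\frac{\vartheta^2}2\sum_{t=0}^Tv_{t-1,j}^2\Big).$$

Differentiating gives $|F''|\le2(T+1)$ and $F'(0)=\mathbb E_0\sum_{t=1}^T\Psi_{ij}u_{t,i}v_{t-1,j}$. The term $t=0$ vanishes because $v_{-1}$ is centered and independent of the data when $\vartheta=0$.

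For $\vartheta\le\sigma$, the hypothesis implies $F(\vartheta)-F(0)\ge0.6\,\vartheta/\sigma-4\delta$. Taking $\vartheta=40\delta\sigma$ in Taylor's formula gives

$$F'(0)\ge0.5/\sigma-40(T+1)\delta\sigma\ge0.4/\sigma.$$

Summing over $(i,j)$, we obtain

$$\Omega\ge cp^2/\sigma. \tag{S3}$$

*Step 2: part 1.* Under $\mathbb E_0$, the law of $\Psi$ is within $\delta$ of that of a matrix of independent signs. Hence $\mathbb E_0\|\Psi\|^2\le Cp+\delta p^2\le Cp$. The Cauchy–Schwarz inequality gives $\Omega\le CTp^{3/2}$. Together with (S3), this proves part 1.

*Step 3: perturbing the shocks.* Let $\phi$ be the standard normal density. Let $g$ be even, with $|g|\le1/2$ and $\int g\phi=0$. Fix unit vectors $o,o'$ and numbers $h,h'\in[-1,1]$. Keep $B=0$, and multiply the density of each $y_t$ by

$$\{1+hg(o^\top u_t)\}\{1+h'g(o'^\top v_t)\}.$$

In a suitable orthonormal basis, the new law has independent symmetric coordinates with variances in $[1/2,3/2]$. Their moment generating functions are at most $1+\frac32(e^{s^2/2}-1)\le e^{3s^2/4}$. After standardization they are $3$-sub-Gaussian, so Assumption 4 holds.

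For $|f|\le1$, the expectation of $f(W)$ is a polynomial of degree at most $T+1$ in each of $h$ and $h'$. On $[-1,1]^2$ it stays within $2\delta$ of a constant. Bernstein's inequality states that $|P'(0)|\le\deg(P)\sup_{[-1,1]}|P|$ for every polynomial $P$. Apply it in each variable. If $\bar g$ and $\bar g'$ denote the averages of $g(o^\top u_t)$ and $g(o'^\top v_t)$ over $0\le t\le T$, we obtain

$$|\mathbb E_0f(W)\bar g|,\quad|\mathbb E_0f(W)\bar g'|,\quad|\mathbb E_0f(W)\bar g\bar g'|\ \le2\delta.$$

For $\Lambda\geq1$, take $g$ to be the centered version of $\min(x^{2k},\Lambda^{2k})/(2\Lambda^{2k})$. Truncation changes $x^{2k}$ by at most $C_k/\Lambda$ in $L^2(\phi)$. Therefore, for $G(u,v)=(o^\top u)^{2k}(o'^\top v)^{2k}$,

$$\left|\mathbb E_0\,f(W)\Big\{\frac1{(T+1)^2}\sum_{s,t=0}^TG(u_s,v_t)-\mathbb EG(\zeta,\zeta')\Big\}\right|\le C_k\Big(\Lambda^{4k}\delta+\frac1\Lambda\Big). \tag{S4}$$

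With $\Lambda=(pT)^{2k}$, the right side is at most $C_kp^{-2k}$.

*Step 4: part 2.* By polarization, each monomial of degree $2k$ in $u$ is a linear combination of functions $(o^\top u)^{2k}$, with coefficients of total absolute value at most $C_k$. So (S4) also holds when $G$ is a product of monomials of degree $2k$ in $u$ and in $v$.

Now $(u^\top\Psi v)^{2k}$ is a sum of at most $p^{4k}$ such products, each multiplied by a function of $W$ bounded by one. With $\zeta,\zeta'$ independent of $W$, it follows that

$$\frac1{(T+1)^2}\,\mathbb E_0\sum_{s,t}(u_s^\top\Psi v_t)^{2k}\le\mathbb E_0(\zeta^\top\Psi\zeta')^{2k}+C_kp^{2k}\le C_kp^{2k},$$

where we used $\|\Psi\|_{\mathrm F}\le p$. All terms on the left are nonnegative, so we may keep only those with $s=t+1$. Hölder's inequality gives

$$\Omega\le T^{1-1/(2k)}\{C_k(T+1)^2p^{2k}\}^{1/(2k)}\le C_k\,p\,T^{1+1/(2k)}.$$

Together with (S3), this proves part 2. ∎

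*Proof of Theorem 5.* We split the observation adaptively, using a matrix version of a device from Gaussian differential privacy (Smith and Thakurta, 2022).

Suppose that, given the past, $W-B$ has i.i.d. $N(0,\Lambda^{-1})$ rows. Let $x$ be determined by the past, with $\Lambda'=\Lambda-xx^\top\succ0$. Define

$$u=Wx+(1-x^\top\Lambda^{-1}x)^{1/2}\zeta,\qquad W'=(W\Lambda-ux^\top)\Lambda'^{-1}.$$

Then $u-Bx\sim N(0,I)$, and

$$(W'-B)\Lambda'=(W-B)\Lambda-(u-Bx)x^\top.$$

Row $i$ of $(W-B)\Lambda$ has covariance $\Lambda$, and its covariance with $(u-Bx)_i$ is $x$. Hence the rows on the right have covariance $\Lambda'$ and are uncorrelated with $u$. By joint normality, given the past and $u$, the matrix $W'-B$ has i.i.d. $N(0,\Lambda'^{-1})$ rows. The step can therefore be repeated.

Start with $\Lambda=CT\,I$ and a zero initial state. At time $t$, use $x=\sqrt\kappa\,x_t$, and set $y_t=u/\sqrt\kappa$ plus an independent $N(0,\Sigma-I/\kappa)$ vector. This generates the Gaussian TAR started at zero, exactly, as long as $\kappa\sum_tx_tx_t^\top\prec CT\,I$. By Lemma S.4, this condition holds for $T+\lceil C_1\ell\rceil$ steps with high probability.

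Discard the first $\lceil C_1\ell\rceil$ steps. By Lemma S.4 and (F2), the law of the state is then negligibly far from stationary. By the Markov property, the same holds for the remaining series. ∎

### S1.4 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* By (3.2), we may work with $\mathcal W=\mathcal B+\sigma\mathcal Z$, where $\sigma^2(\sqrt{pq}+p_+)\le\epsilon^2\omega^2$ and $\epsilon$ is a small constant. Each mode-$d$ unfolding $B_{(d)}$ has exactly $R$ nonzero singular values, all of order $\omega$. Standard net arguments give the following bounds with probability at least $1-Ce^{-p_{\min}}$:

$$\|B_{(d)}Z_{(d)}^\top\|\le C\omega\sqrt{p_d},\qquad\|Z_{(d)}Z_{(d)}^\top-(pq/p_d)I\|\le C(\sqrt{pq}+p_d),$$

and $|\langle\mathcal Z,u_1\circ\cdots\circ u_N\rangle|\le C\sqrt{p_+}$ for all unit vectors $u_1,\dots,u_N$.

*Initialization.* By the Davis–Kahan theorem, the projection onto the top $R$ eigenvectors of $W_{(d)}W_{(d)}^\top$ is within $C\epsilon$ of the projection onto the span of the true loadings. Applying these projections in all modes of $\mathcal W$ gives a tensor $\mathcal W'$ with $\|\mathcal W'-\mathcal B\|_{\mathrm F}\le C\epsilon\omega$.

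Search a grid of relative mesh $\epsilon$ over unit loadings in the estimated subspaces and weights in $[0,C\|\mathcal W'\|_{\mathrm F}]$. The grid has constant size, and the tensor on it closest to $\mathcal W'$ is within $C\epsilon\omega$ of $\mathcal B$.

In each mode, the true and fitted loadings span at most $2R$ dimensions. After rotation and division by $\omega$, both decompositions thus lie in a fixed compact set. A CP decomposition with $N\ge3$ and linearly independent loadings in every mode is unique (Sidiropoulos and Bro, 2000). By compactness, for any $\delta_0>0$, a small enough $\epsilon$ makes the largest loading error at most $\delta_0$, up to order and signs.

*Refinement.* We use the concurrent orthogonalization of Han and Zhang (2023). Let $(b_{r,d})_{r\le R}$ be the dual basis of $(\tilde\beta_{r,d})_{r\le R}$ in its span. Replace each $\tilde\beta_{r,d}$ by the normalization of $\mathcal W\times_{k\ne d}b_{r,k}^\top$.

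If the current error is $\delta\le\delta_0$, then $\|b_{r,k}\|\le C$ and $|b_{r,k}^\top\beta_{s,k}-1(r=s)|\le C\delta$. Hence

$$\mathcal W\times_{k\ne d}b_{r,k}^\top=\omega_r\{1+O(\delta)\}\beta_{r,d}+O(\omega\delta^{N-1}+\sigma\sqrt{p_+}).$$

For small $\delta_0$, the new error is at most $\delta/2+C\sigma\sqrt{p_+}/\omega$. After $C\ell$ iterations it is at most $C\sigma\sqrt{p_+}/\omega$. The same expansion shows that $\tilde\omega_r=\mathcal W\times_{k=1}^Nb_{r,k}^\top$ has error at most $C\sigma\sqrt{p_+}$. Summing over the $R$ components gives the result. ∎

*Proof of Corollary 2.* Let $C$ be the constant of Theorem 5 with $a=2$, and put $\lambda=\omega\sqrt{CT}$. Dividing $\lambda\mathcal A+\mathcal Z$ by $\sqrt{CT}$ gives a Gaussian observation of $\mathcal B=\omega\mathcal A$ with precision $CT$. Since $\|B\|\le1/2$, Assumption 3 holds.

Apply Theorem 5 with $\Sigma=I$, run the supposed estimator, and divide its output by $\omega$. This estimates $\mathcal A$ within $1/2$, with probability at least $2/3-T^{-2}>1/2$, in polynomial time. However, $N=2m$ and $p=p_0^m$ give $\lambda\le\sqrt C\,p_0^{N/4-m\epsilon/2}$. This contradicts the tensor PCA hypothesis. ∎
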